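# Which designs are stable Nash equilibria? The reach of territory splitting in convex multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a Nash-game treatment of multi-disciplinary optimization, the design space is split into subspaces, and each discipline minimizes its own cost over its own subspace. This article determines which designs can be obtained in this way as linearly stable equilibria of best-response iteration. The costs are unconstrained and have positive-definite Hessians. The subspaces have prescribed dimensions, may be oblique, and may depend on the target design. In dimension $n\ge4$, every design can be obtained, except in four explicit configurations. With two disciplines, the exceptions include all Pareto-optimal designs other than the two individual optima. With three or more disciplines and generic $C^3$ costs, there is no exception, so that every Pareto-optimal design is a stable Nash equilibrium. Convergence is local in general, and global for quadratic costs. Under additional hypotheses on one pair of disciplines, a splitting with an explicit convergence factor is constructed. This factor vanishes when their Hessians differ strongly in logarithmically many directions and their territories are large enough.

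**KEYWORDS**
multi-objective optimization, multi-disciplinary optimization, Nash game, territory splitting, Pareto-optimality, stability

**AMS CLASSIFICATION**
65F 90C 91A

## 1. Introduction

The design of a complex system is usually shared among several disciplines, each with its own cost function and solver. A Nash game respects this organization: every discipline receives a part of the design space, its territory, and optimizes over that part alone. The approach has been used extensively in aerodynamic and structural design [1, 8, 12].

It meets two objections. Firstly, the equilibrium is inefficient. For a given allocation of the variables and generic costs, interior Nash equilibria are not Pareto-optimal [9]. Secondly, the exchange of best responses by which the equilibrium is computed may diverge [4].

Both properties depend on the splitting, and several rules have been proposed for choosing it, in particular:

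- allocation tables that distribute the variables between two players [2];
- the orthogonal splitting along the eigenvectors of a reduced Hessian [8]. Désidéri [7] uses it to construct a continuum of two-player equilibria, along which secondary costs decrease at first order while the Pareto-optimality of the primary costs is lost at second order only.

These works select a splitting and examine the resulting equilibrium. They leave open how much the choice of a splitting can achieve. Can it place the equilibrium exactly at a prescribed point of the Pareto set, and also make the iteration converge?

In game design, a prescribed equilibrium is commonly enforced by modifying the payoffs [3, 15], whereas here the costs are left untouched. The power of the allocation of decisions is a classical theme of voting theory [11, 14], with different dynamics. It is well known that a stable equilibrium must have positive index (see e.g. [6]), and Fisher and Fuller [10] stabilize a linear iteration by a choice of diagonal scaling. To our knowledge, the designs that can be stabilized by a choice of territories have not been identified.

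This article identifies them. The sign of one determinant turns out to be the only obstacle, and the cases in which this sign cannot be made positive can be listed. For three or more disciplines these cases generically never occur, and both objections can be removed together. The splitting is built from derivatives at the target. The results thus describe what a Nash game can realize, and are not a method for locating an unknown Pareto-optimal point.

Section 2 defines the problem and states the results. Section 3 contains the proofs. Section 4 illustrates the theory by two examples in closed form.

## 2. Realization of a prescribed design by a Nash game

### 2.1. Mathematical problem definition

Let $f_1,\dots,f_m\in C^2(\mathbb R^n)$ have positive-definite Hessians, with $m\ge2$ and $n\ge3$. Integers $p_i\ge1$ of sum $n$ are prescribed. A *territory splitting* is a decomposition
$$\mathbb R^n=V_1\oplus\dots\oplus V_m,\qquad \dim V_i=p_i,$$
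not necessarily orthogonal. The best response $\mathcal B_i(x)$ of *Player $i$* is the minimizer of $f_i$ over $x+V_i$. A Nash equilibrium is a common fixed point of the $\mathcal B_i$.

Fix a target design $x^\star$, and let
$$g_i=\nabla f_i(x^\star),\quad H_i=\nabla^2f_i(x^\star),\quad d_i=H_i^{-1}g_i,\quad (u,v)_i=u^tH_iv .$$
The $d_i$ are called the Newton directions. The symbol $\perp$ refers to the standard scalar product, so that
$$H_i\,g_i^\perp=d_i^\perp. \tag{1}$$
Two matrices are said to be equal *on* a subspace if they give the same image to each of its vectors.

By convexity, $x^\star$ is an equilibrium if and only if $V_i\subset g_i^\perp$ for all $i$. In that case, the implicit function theorem shows that $\mathcal B_i$ is defined and $C^1$ near $x^\star$. Its derivative at $x^\star$ is $I-P_i$, where $P_i$ is the $(\cdot,\cdot)_i$-orthogonal projector onto $V_i$. The two usual algorithms are the following.

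- *Sequential play.* The players respond in turn, in an order $\pi$. One sweep has derivative $T_\pi=(I-P_{\pi(m)})\cdots(I-P_{\pi(1)})$.
- *Parallel play.* The design is replaced by $x+\omega\sum_i(\mathcal B_i(x)-x)$, with $\omega>0$. The derivative is $I-\omega J$, where $J=\sum_iP_i$.

The equilibrium is *stable* for an algorithm if this derivative has spectral radius less than 1. The algorithm then converges to $x^\star$ from all nearby points. For quadratic costs the iteration is affine, so it converges from every point and the equilibrium is unique.

The design $x^\star$ is *stabilizable* if some splitting makes it an equilibrium that is stable for at least one of these algorithms.

### 2.2. Preliminary calculations

A *frame* is an $n\times n$ matrix $V=(v_1,\dots,v_n)$, possibly singular, in which $p_i$ designated columns are owned by Player $i$ and lie in $g_i^\perp$. The frames form a vector space. Writing $[k]$ for the owner of column $k$, set
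$$W=(H_{[1]}v_1,\dots,H_{[n]}v_n),\qquad D=\det V,\qquad \tilde D=\det W .$$
The splittings having $x^\star$ as an equilibrium are those spanned by frames with $D\ne0$.

Decompose $M=W^tV$ as $M_D+M_L+M_U$. The entry $M_{kl}=(v_k,v_l)_{[k]}$ is placed in $M_D$ if $[l]=[k]$, in $M_L$ if $[l]$ plays before $[k]$ in the order $\pi$, and in $M_U$ otherwise. If the columns of each player are independent, then $\det M_D>0$, and $P_i$, $J$, $T_\pi$ are defined and continuous in $V$, even when $D=0$.

**Proposition 2.1.** *For such a frame, $J=VM_D^{-1}W^t$ and $I-T_\pi=V(M_D+M_L)^{-1}W^t$. In particular,*
$$\det J=\det(I-T_\pi)=\frac{D\tilde D}{\det M_D}. \tag{2}$$

*Proof.* The first formula is the sum of the usual expressions of the $P_i$. A linearized sweep maps $e$ to $e+V\xi$, and the successive optimality conditions read $(M_D+M_L)\xi=-W^te$. Finally, $M_D+M_L$ is block triangular when the columns are grouped in the order of play. □

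A frame is *ordered* if its columns are nonzero and can be listed as $u_1,\dots,u_n$ so that:

- for $r\ge3$, $u_r$ is orthogonal to $u_1,\dots,u_{r-1}$ for the scalar product of its owner;
- the owners $a,b$ of $u_1,u_2$ are different, or else $(u_1,u_2)_a=0$.

The *gain* of the leading pair is
$$\rho(u_1,u_2)=\frac{(u_1,u_2)_a\,(u_1,u_2)_b}{(u_1,u_1)_a\,(u_2,u_2)_b}.$$

**Proposition 2.2.** *For an ordered frame of gain $\rho$, the characteristic polynomial of every $T_\pi$ is $\lambda^{n-1}(\lambda-\rho)$, and that of $I-J$ is $\lambda^{n-2}(\lambda^2-\rho)$.*

*Proof.* The columns of one player are mutually orthogonal for that player's product, so $M_D$ is diagonal and positive. Since $XY$ and $YX$ have the same characteristic polynomial, Proposition 2.1 gives the two polynomials as
$$\frac{\det(\lambda M_D+\lambda M_L+M_U)}{\det M_D},\qquad \frac{\det(\lambda M_D+M_L+M_U)}{\det M_D}.$$
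In the order of the list, $M$ is upper triangular except for $M_{21}$. If $a\neq b$, one of $M_{12},M_{21}$ belongs to $M_L$ and the other to $M_U$. If $a=b$, both vanish. The formulas follow. □

The next statement is a special case of Rado's theorem [13].

**Proposition 2.3.** *Let $L_1,\dots,L_k$ be subspaces of codimension at most 1 in a space of dimension $k\ge1$. Unless they are all the same hyperplane, there is a basis with $u_j\in L_j$ for every $j$.*

*Proof.* The case $k=1$ is clear. Otherwise two of the subspaces, say the last two, together span the space. Choose independent $u_1,\dots,u_{k-2}$ successively. Modulo their span, $L_{k-1}$ and $L_k$ are nonzero and span a plane, which provides the last two vectors. □

### 2.3. Statement of theoretical results

**Theorem 2.4.** *The following are equivalent:*

*(a) $x^\star$ is stabilizable;*

*(b) $D\tilde D>0$ for some frame;*

*(c) a single splitting makes $x^\star$ a stable equilibrium for sequential play in every order, and for parallel play with every $\omega\in(0,\frac12]$.*

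**Theorem 2.5.** *Let $n\ge4$. The design $x^\star$ fails to be stabilizable if and only if all the $g_i$ are nonzero and one of the following holds.*

*(O1) All the gradients $g_i$ are parallel.*

*(O2) All the Newton directions $d_i$ are parallel.*

*(O3) There are a matrix $A$ with $\det A<0$ and numbers $c_i>0$ such that $H_i=c_iA$ on $g_i^\perp$ for every $i$.*

*(O4) There are players $a\ne b$, with $p_b=1$, such that every $i\ne b$ has $g_i$ parallel to $g_a$ and $H_i=c_iH_a$ on $g_a^\perp$, with $c_i>0$. Moreover, $H_bd_a=-s\,g_a+t\,g_b$ for some $s>0$ and $t\in\mathbb R$.*

When $m=2$, a Pareto-optimal design that minimizes neither cost satisfies (O1), and is an equilibrium of no splitting. A third discipline reverses the situation.

**Corollary 2.6.** *Let $m\ge3$ and $n\ge4$. Let $f_i^0\in C^3(\mathbb R^n)$ be convex, possibly zero, and set*
$$f_i(x)=f_i^0(x)+b_i^tx+\tfrac12x^tS_ix .$$
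*For almost every choice of the vectors $b_i$ and the positive-definite matrices $S_i$, every point of $\mathbb R^n$ is stabilizable, whatever the dimensions $p_i$. This holds in particular for every Pareto-optimal design.*

The last result concerns speed. For two players with independent gradients, define
$$\delta(w)=\frac{(g_a^tw)\,(d_a,w)_b}{(g_a^td_a)\,(w,w)_b},\qquad \Lambda_{ab}=\max_{0\ne w\in g_b^\perp}\delta(w). \tag{3}$$
A closed form is given in (8). It shows that $\Lambda_{ab}>0$ whenever $g_a,g_b,H_bd_a$ are independent. If $H_a=H_b=I$, then $\Lambda_{ab}$ is the squared sine of the angle between the gradients.

**Theorem 2.7.** *Let $g_a,g_b$ be independent, with $\Lambda_{ab}>0$. Let $N\ge0$ be an integer with $p_a\ge N+2$ and $p_b\ge N+1$, and let $\kappa>6^4$. If $N\ge1$, assume also that $n\ge2N+10$ and that the eigenvalues $\mu_1\ge\dots\ge\mu_n$ of $H_a^{-1}H_b$ satisfy $\mu_{N+5}\ge\kappa\,\mu_{n-N-4}$. Then $x^\star$ is an equilibrium of a splitting for which every $T_\pi$ has spectral radius*
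$$\rho=\max\Big\{0,\ 1-\big(\kappa^{1/4}/6\big)^N\Lambda_{ab}\Big\}. \tag{4}$$
*For this splitting:*

*(i) Any schedule of successive or simultaneous best responses, in which everyone plays infinitely often, converges to $x^\star$ from nearby points.*

*(ii) If $\rho=0$, then $n$ sweeps reach $x^\star$ exactly for quadratic costs. For $C^3$ costs, they reduce a small error $e$ to $O(\|e\|^2)$.*

Thus a number $N$ logarithmic in $1/\Lambda_{ab}$ suffices for Newton-like convergence. Section 3.5 shows that the logarithm cannot be avoided.

## 3. Stability and convergence rate

### 3.1. The sign criterion

A real matrix $T$ of spectral radius less than 1 satisfies $\det(I-T)>0$. By (2), (a) implies (b) in Theorem 2.4. Clearly (c) implies (a).

Suppose that some gradient vanishes, and list a column of that player last. Choose each $u_r\ne0$ in the space $g_i^\perp$ of its owner $i$, and $(\cdot,\cdot)_i$-orthogonal to all its predecessors. This imposes at most $n-1$ linear conditions at each step. The frame is invertible and ordered, with gain 0, so (c) holds by Proposition 2.2.

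In the rest of Sections 3.1 and 3.2, all gradients are therefore assumed nonzero. Stable splittings will be found near singular frames in which two territories share a direction.

**Proposition 3.1.** *Let columns $j,k$ have different owners. There is a frame $V^0$ of rank $n-1$, with $v_j^0=v_k^0\ne0$, such that every frame near $V^0$ with $D\tilde D>0$ spans a splitting as in (c).*

*Proof.* Since $n\ge3$, there is a nonzero $z\in g_{[j]}^\perp\cap g_{[k]}^\perp$. Take $u_1=u_2=z$ as columns $j,k$, and complete the list into an ordered frame $V^0$. This is possible because $u_r$ is subject to only $r-1$ linear conditions. The vectors $u_2,\dots,u_n$ are independent, and the gain is 1. By Proposition 2.2, $T_\pi$ has eigenvalues $1,0,\dots,0$, and $J$ has eigenvalues $0,2,1,\dots,1$.

Near $V^0$, each $T_\pi$ has $n-1$ eigenvalues near 0, and one simple, hence real, eigenvalue near 1. If $D\tilde D>0$, then (2) forces the latter to be less than 1. Likewise, the eigenvalue of $J$ near 0 is real and positive. The whole spectrum of $J$ then lies in the disc $|\lambda-2|<2$, where $|1-\omega\lambda|<1$ for $0<\omega\le\frac12$. □

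**Proposition 3.2.** *If $D\not\equiv0$ and (c) fails, then $\tilde D\equiv cD$ for a constant $c\le0$.*

*Proof.* By Proposition 3.1, $D\tilde D\le0$ in a neighborhood of each frame $V^0$ constructed there.

Fix a column $k$. For given values of the other columns, $D$ and $\tilde D$ are linear forms $\ell,\tilde\ell$ of $v_k\in g_{[k]}^\perp$. We claim that
$$\ell\wedge\tilde\ell=0\quad\text{for all values of the other columns.} \tag{5}$$

Suppose first that $p_{[k]}=n-1$. If the other $n-2$ columns of this player are dependent, both forms vanish. Otherwise these columns span a hyperplane of $g_{[k]}^\perp$ on which both forms vanish. This gives (5).

Suppose now that $p_{[k]}\le n-2$. As $D\not\equiv0$, some column $l$ has $g_{[l]}$ not parallel to $g_{[k]}$. Choose a column $j\ne l$ with $[j]\ne[k]$, and take $V^0$ with $v_j^0=v_k^0=z$. The columns other than $k$ span a hyperplane containing $z$. If this hyperplane is $g_{[k]}^\perp$, move column $l$ slightly out of it, within $g_{[l]}^\perp$. We obtain a frame at which $\ell\ne0$ and $\ell(z)=0$, and around which $D\tilde D\le0$.

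Let $U$ be a small open ball about $z$ in $g_{[k]}^\perp$. For all nearby values of the other columns, $\ell$ is nonzero, its kernel meets $U$, and $\ell\tilde\ell\le0$ on $U$. Since $\ell$ changes sign across its kernel, $\tilde\ell$ vanishes on $U\cap\ker\ell$, hence on $\ker\ell$. The polynomial identity (5) thus holds on an open set, and therefore everywhere.

By (5), the derivative of $\tilde D/D$ with respect to each column vanishes where $D\ne0$. So $\tilde D=cD$ on an open set, and hence identically. Finally, $cD^2\le0$ near $V^0$, and $D\ne0$ on a dense set, so $c\le0$. □

If (c) fails, then $D\tilde D\le0$ everywhere, and (b) fails. This completes the proof of Theorem 2.4. □

### 3.2. Identification of the obstructions

#### 3.2.1. Sufficiency

Under (O1), $D\equiv0$. Under (O2), $\tilde D\equiv0$ by (1). If $H_i=c_iA$ on $g_i^\perp$ for all $i$, then
$$\tilde D=\Big(\det A\prod_ic_i^{p_i}\Big)D. \tag{6}$$

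Next assume the first sentence of (O4), and place the column $w$ of Player $b$ last. The other columns lie in $g_a^\perp$, so $\det(v_1,\dots,v_{n-1},y)=\phi\,g_a^ty$ for all $y$, where $\phi\not\equiv0$ depends on those columns only. Factoring $H_a$ out of $W$ gives, with a constant $C>0$,
$$D=\phi\,g_a^tw,\qquad \tilde D=C\phi\,(H_bd_a)^tw\qquad(w\in g_b^\perp). \tag{7}$$

Hence each of (O1)–(O4) implies $D\tilde D\le0$ for all frames, and Theorem 2.4 applies.

#### 3.2.2. Necessity

Assume that $x^\star$ is not stabilizable, and that (O1) and (O2) fail. By Proposition 2.3 and (1), neither $D$ nor $\tilde D$ vanishes identically. Proposition 3.2 gives $\tilde D=cD$ with $c<0$. This has the following consequence.

**(C)** *Suppose that fewer than $n$ columns are given dependent values $v_k\in g_{[k]}^\perp$ whose images $H_{[k]}v_k$ are independent. Then the owners of all remaining columns have a common Newton direction $d$, and $d$ is orthogonal to these images.*

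Indeed, $D=0$ for every completion of the frame, so $\tilde D=0$ as well. Apply Proposition 2.3 to the hyperplanes $d_{[l]}^\perp$ of the remaining columns, modulo the span of the images. They must all contain this span and coincide, which proves (C).

We also use repeatedly that a linear map sending each vector of a subspace to a multiple of itself is scalar on that subspace. Group the players into *classes* of parallel gradients. There are at least two classes.

*Step 1: players of the same class.* Let $i\ne j$ be in one class. Suppose that $H_iz,H_jz$ are independent for some $z\in g_i^\perp$, hence for an open set of such $z$. Apply (C) to two columns equal to $z$. The direction $d$ is orthogonal to $H_iz$ and $H_jz$ on this open set, hence for all $z\in g_i^\perp$. By (1), $d$ is parallel to $d_i$ and $d_j$, and (O2) holds, a contradiction.

Consequently $H_i$ is a multiple of $H_j$ on $g_i^\perp$. The factor is positive by definiteness, and $d_i$ is parallel to $d_j$ by (1).

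If one class owns $n-1$ columns, the first sentence of (O4) now holds. Then (7) and $\tilde D=cD$ give the second. We may therefore assume that each class owns at most $n-2$ columns.

*Step 2: three classes.* Let Players $1,2,k$ belong to different classes. Let $\mathcal T$ be the space of triples
$$(y_1,y_2,y_k)\in g_1^\perp\times g_2^\perp\times g_k^\perp,\qquad y_1+y_2+y_k=0 .$$
It projects onto each factor, because the other two hyperplanes span $\mathbb R^n$. We claim that
$$H_1y_1\wedge H_2y_2\wedge H_ky_k=0\quad\text{on }\mathcal T. \tag{T}$$
Otherwise (C) applies on an open subset of $\mathcal T$, since $n\ge4$. By linearity, $d$ is orthogonal to the three images throughout $\mathcal T$. It is then parallel to $d_1,d_2,d_k$, which again gives (O2).

*Step 3: two players of different classes.* Number them $1,2$, and let $K=g_1^\perp\cap g_2^\perp$. We claim that $H_1z\wedge H_2z=0$ for $z\in K$.

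If there are only two classes, each owns at least two columns. Were the claim false, (C) would give a common Newton direction to members of both classes. Step 1 would then give (O2).

If a Player $k$ belongs to a third class, apply (T) to $(y_1+tz,\,y_2-tz,\,y_k)$. The coefficient of $t^2$ gives $H_1z\wedge H_2z\wedge H_ky_k=0$ for all $y_k\in g_k^\perp$. The vectors $H_ky_k$ fill a space of dimension $n-1\ge3$, and the claim follows.

Thus $H_2=c_2H_1$ on $K$, with $c_2>0$. There is therefore a unique matrix $A$ equal to $H_1$ on $g_1^\perp$ and to $H_2/c_2$ on $g_2^\perp$.

*Step 4: all players.* By Step 1, $H_i$ is a positive multiple of $A$ on $g_i^\perp$ for all $i$ in the classes of Players 1 and 2. Let $k$ be in another class. Then (T) reads $Ay_1\wedge Ay_2\wedge H_ky_k=0$. The same substitution, now at first order in $t$, gives
$$Az\wedge Ay\wedge H_ky=0\qquad(z\in K,\ y\in g_k^\perp).$$

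Suppose that $Ay,H_ky$ are independent for some $y$, hence for an open set of $y$. Their plane contains $AK=H_1K$, which has dimension $n-2\ge2$, so the two spaces coincide. Then $H_ky\in H_1K$ on an open subset of $g_k^\perp$. This is impossible, since $\dim g_k^\perp=n-1$.

Hence $A$ is a multiple of $H_k$ on $g_k^\perp$. Testing against a nonzero vector of $g_1^\perp\cap g_k^\perp$ shows that the factor is positive. Now (6) holds, and $c<0$ gives $\det A<0$. This is (O3), and Theorem 2.5 is proved. □

### 3.3. Generic costs and continua of Nash equilibria

*Proof of Corollary 2.6.* Consider the space of all data $(g_i,H_i)_{i\le m}$. Conditions (O1) and (O2) each define a set of codimension $(m-1)(n-1)>n$.

Since $m\ge3$, each of (O3) and (O4) provides players $i\ne j$ and a number $c$ such that the symmetric matrix $H_j-cH_i$ vanishes on $g_i^\perp\cap g_j^\perp$. Hence
$$H_j\in\operatorname{span}\{H_i,\ g_ig_i^t,\ g_jg_j^t,\ g_ig_j^t+g_jg_i^t\}.$$
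This condition has codimension at least $n(n+1)/2-4>n$. All obstructed data, for all choices of the $p_i$, thus lie in a semialgebraic set $\Sigma$ of codimension greater than $n$.

If some point $x$ is not stabilizable, then for an element of $\Sigma$,
$$S_i=H_i-\nabla^2f_i^0(x),\qquad b_i=g_i-\nabla f_i^0(x)-S_ix .$$
The exceptional parameters therefore lie in a $C^1$ image of $\mathbb R^n\times\Sigma$. This product is a finite union of manifolds of lower dimension than the parameter space, so its image has measure zero. □

**Remark 1.** Let $x^\star$ be stabilizable, with nonzero gradients, and take a splitting as in (c). For $x$ near $x^\star$, project each $V_i$ orthogonally onto $\nabla f_i(x)^\perp$. The resulting splitting depends continuously on $x$, and has $x$ as a stable equilibrium by continuity of the spectra. Every continuous path issued from $x^\star$ is thus, initially, a continuum of stable Nash equilibria for a moving splitting. This includes paths lying within the Pareto set.

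**Remark 2.** Only derivatives at $x^\star$ enter Theorems 2.4 and 2.5. They extend to local equilibria when each $H_i$ is positive-definite on $g_i^\perp$ only. It suffices to replace $f_i$ by $\exp(sf_i)$ with $s$ large, which makes the Hessian positive-definite and preserves the best responses.

### 3.4. Convergence rate

Theorem 2.7 is proved by constructing an invertible ordered frame of gain (4).

#### 3.4.1. The initial pair

Let $y,y'$ be the $(\cdot,\cdot)_b$-orthogonal projections of $H_b^{-1}g_a$ and $d_a$ onto $g_b^\perp$. The numerator in (3) is $(y,w)_b(y',w)_b$. Maximizing this quadratic form on the unit sphere gives
$$\Lambda_{ab}=\frac{(y,y')_b+\|y\|_b\|y'\|_b}{2\,g_a^td_a}. \tag{8}$$

The function $\delta$ also takes the value 0, on $g_a^\perp\cap g_b^\perp$. By continuity, there is $w\in g_b^\perp$ with $\delta(w)=\min(1,\Lambda_{ab})$. In particular $g_a^tw\ne0$. Set
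$$v=w-\frac{g_a^tw}{g_a^td_a}\,d_a\ \in g_a^\perp .$$
If $v\ne0$, then $(v,w)_a=(v,v)_a$, and $\rho(v,w)=1-\delta(w)$. If $v=0$, then $w$ is parallel to $d_a$ and $\delta(w)=1$. In that case, replace $v$ by any nonzero vector of $g_a^\perp$, which gives $\rho(v,w)=0$.

In both cases, $\Pi=\operatorname{span}(v,w)$ is a plane containing $d_a$, and the gain is (4) with $N=0$.

#### 3.4.2. Reducing the gain

**Proposition 3.3.** *Let $v\in g_a^\perp$ and $w\in g_b^\perp$ span a plane $\Pi$ and have gain $1-\delta$, with $0<\delta<1$. Let $C\subset g_a^\perp\cap g_b^\perp$ be a plane orthogonal to $\Pi$ for both products. Suppose that the two eigenvalues of $(\cdot,\cdot)_b$ relative to $(\cdot,\cdot)_a$ on $C$ have ratio at least $\kappa$.*

*Then $\Pi\oplus C$ has a basis $v',w',u_3,u_4$ that can begin an ordered frame. Players $a$ and $b$ own $v'$ and $w'$ respectively, and one further vector each. Moreover,*
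$$1-\rho(v',w')=\min\{1,\ \delta\kappa^{1/4}/6\}.$$

*Proof.* Let $\mu_-<\mu_+$ be the two eigenvalues, and $k=\mu_+/\mu_-\ge\kappa$. The numbers
$$q=\frac{(v,v)_a(w,w)_b}{(v,w)_a^2},\qquad q'=\frac{(v,v)_a(w,w)_b}{(v,w)_b^2}$$
have product $(1-\delta)^{-2}\ge1$. Exchanging the players exchanges $q,q'$ and inverts the eigenvalues. We may thus assume $q\ge\sqrt{\mu_+\mu_-}$.

Rescaling $H_b$, $v$ or $w$ affects neither gains nor orthogonality. We may therefore arrange
$$\mu_-=1,\quad (v,v)_a=(v,w)_a=1,\quad (w,w)_b=q\ge\sqrt k,\quad (v,w)_b=(1-\delta)q .$$

Take a basis $e,e'$ of $C$ in which the two products have matrices $I$ and $\operatorname{diag}(1,k)$. Let $c$ be a multiple of $e-k^{-1/2}e'$ with $(c,c)_a=s$, where $s=\sqrt k/2$. Let $c_2$ be its $(\cdot,\cdot)_a$-orthogonal projection onto the line of $e+k^{-1/2}e'$, and let $c_1=c-c_2$. Then $(c_1,c_2)_a=0$ and $(c,c_2)_b=0$. Furthermore,
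$$\alpha:=(c_1,c_1)_a=\frac{4ks}{(k+1)^2}\le\frac1s,\qquad \beta:=(c_2,c_2)_a=s-\alpha>0,\qquad \gamma:=(c,c)_b\le2s\le q .$$

For a real parameter $t$, define
$$v'=v+c_1+tc_2\in g_a^\perp,\qquad Y=\operatorname{span}(w+c_1,\,c_2)\subset g_b^\perp .$$
The vectors $w+c$ and $c_2$ form a $(\cdot,\cdot)_b$-orthogonal basis of $Y$. Writing $v'=(w+c_1+tc_2)-(w-v)$, one finds that the $(\cdot,\cdot)_b$-orthogonal projection of $v'$ onto $Y$ is
$$w'=w+c_1+tc_2-\frac{\delta q}{q+\gamma}(w+c).$$
It is nonzero because $\delta<1$.

Give Player $b$ a nonzero $u_3\in Y$ with $(u_3,w')_b=0$. Then $(u_3,v')_b=0$ as well. Give Player $a$ the nonzero vector $u_4=c_1-\alpha v$, which is $(\cdot,\cdot)_a$-orthogonal to $v'$ and to $Y$. Since $v'\notin Y$, the four vectors form a basis with the required orthogonality.

As $(v',w')_b=(w',w')_b$, the new gain satisfies
$$1-\rho(v',w')=1-\frac{(v',w')_a}{(v',v')_a}=\delta\cdot\frac q{q+\gamma}\cdot\frac{1+\alpha+t\beta}{1+\alpha+t^2\beta}.$$
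The middle factor is at least $\frac12$. The last factor takes every value between 0 and its maximum
$$\frac12\left(1+\sqrt{\frac{1+s}{1+\alpha}}\right)\ge\frac{\sqrt s}2 .$$
Since $\sqrt s/4>k^{1/4}/6$, some $t$ gives the stated value. □

#### 3.4.3. Completing the frame

Let $N\ge1$, and let $\Pi$ be the initial plane. The subspace orthogonal to $g_a$, $g_b$, $H_a\Pi$ and $H_b\Pi$ has codimension at most 5, because $g_a\in H_a\Pi$. Diagonalize both products on it. By Cauchy interlacing, $N$ of the relative eigenvalues are at least $\mu_{N+5}$, and $N$ are at most $\mu_{n-N-4}$. Pairing their eigenvectors gives planes $C_1,\dots,C_N$, mutually orthogonal for both products, each with ratio at least $\kappa$.

Apply Proposition 3.3 with $C_1,C_2,\dots$ in turn, stopping if the gain reaches 0. At each step, replace the leading pair of the list by the four new vectors. The vectors already following that pair are orthogonal to it for their owners' products, and to the new plane for both products. The list therefore remains ordered.

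For every $N\ge0$, we now have an independent ordered list of gain (4), whose span contains $d_a$. It uses at most $N+1$ columns of each of the two players. Append the remaining columns, ending with one of Player $a$. For $r\le n-1$, the vector $u_r$ is subject to $r$ linear conditions, and can be chosen nonzero. Choose $u_n\neq0$ to be $(\cdot,\cdot)_a$-orthogonal to its predecessors. Then $g_a^tu_n=(d_a,u_n)_a=0$ automatically.

The frame is invertible and ordered, so Proposition 2.2 gives (4). If $\rho=0$, then $T_\pi^n=0$. This proves (ii), because the sweep is affine for quadratic costs and $C^2$ for $C^3$ costs.

Part (i) follows from the argument of Chazan and Miranker [5]. In the coordinates of the frame, parallel play with $\omega=1$ has derivative $I-M_D^{-1}M$. The matrix of its absolute values has spectral radius $\sqrt\rho<1$. Hence, in some weighted maximum norm, this map multiplies small errors by at most a factor $\eta<1$. When a group of players responds, only their coordinates are replaced by those of this map. The error never increases, and it is multiplied by at most $\eta$ once everyone has played. □

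### 3.5. Limits on the rate

**Proposition 3.4.** *Suppose that $I\preceq H_i\preceq\kappa I$ for all $i$, and that the gradients are nonzero, with lines making an angle at most $\theta\in(0,\pi/2]$ with that of $g_1$. Every splitting having $x^\star$ as an equilibrium satisfies*
$$|\det(I-T_\pi)|\le n\,\kappa^{n/2}\sin\theta .$$
*If $n\sin\theta<1$, no such splitting is orthogonal.*

*Proof.* In each $V_i$, take a $(\cdot,\cdot)_i$-orthogonal basis of Euclidean unit vectors. Each column has a component of size at most $\sin\theta$ along $g_1$. Expanding along this direction and using Hadamard's inequality gives $|D|\le n\sin\theta$. Also $\|H_iv\|\le\sqrt\kappa\,(v,v)_i$ for unit $v$, so $|\tilde D|\le\kappa^{n/2}\det M_D$. Now apply (2).

The bound on $|D|$ holds for any frame with unit columns, whereas an orthogonal splitting has such a frame with $|D|=1$. □

For fixed $n$ and $\kappa$, nearly parallel gradients thus force oblique territories and slow convergence.

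A nilpotent sweep has $\det(I-T_\pi)=1$. For $\kappa\ge4$, it therefore requires
$$n\ge\frac{\log(1/\sin\theta)}{\log\kappa}.$$
Conversely, take two players with $p_a=p_b=N+5$. Let $H_a=I$, and let $H_b$ have the eigenvalues 1 and $\kappa\ge10^4$ with equal multiplicities. Place the gradients in the first eigenspace, at an angle $\theta$. Then $\Lambda_{ab}=\sin^2\theta$, and Theorem 2.7 gives a nilpotent sweep with
$$n=O\left(1+\frac{\log(1/\sin\theta)}{\log\kappa}\right).$$
The order of the dimension required by Theorem 2.7 is therefore optimal for this family.

## 4. Illustration

### 4.1. A Pareto-optimal design reached in two sweeps

In $\mathbb R^4$, let
$$f_1=x_1+\tfrac12\|x\|^2,\qquad f_2=x_2+\tfrac12\|x\|^2,$$
$$f_3=-x_1-x_2+\tfrac12\big(x_1^2+x_2^2+(2x_1+x_3)^2+x_4^2\big).$$
The origin minimizes $f_1+f_2+f_3$, and is Pareto-optimal. For every $t$, it is an equilibrium of the splitting
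$$V_1=\operatorname{span}(e_2,e_3),\qquad V_2=\operatorname{span}(e_4),\qquad V_3=\operatorname{span}(e_1-e_2+te_3).$$
In a sweep, the first two players reduce the design to $x_1e_1$. The third then multiplies the first coordinate by
$$\frac{(1+t)^2}{2+(2+t)^2}.$$
The equilibrium is unstable for $t<-\frac52$. For $t=-1$, it is reached from every starting point in two sweeps.

### 4.2. A Pareto-optimal design that no splitting stabilizes

Let $A=\operatorname{diag}(-1,1,1,1)$ and
$$g_1=2e_1+e_2,\qquad g_2=2e_1-e_2,\qquad g_3=-2e_1,\qquad f_i=g_i^tx+\tfrac12x^t(A+g_ig_i^t)x .$$
The Hessians are positive-definite, and $g_1+g_2+2g_3=0$. The origin is therefore Pareto-optimal, and by Proposition 2.3 it is an equilibrium of some splittings.

However, (O3) holds. By (2) and (6), every sweep of every such splitting has a real eigenvalue greater than 1. Each player is in effect minimizing the indefinite form $x^tAx$, of which the origin is a saddle point. Genericity cannot be dropped from Corollary 2.6.

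## 5. Conclusion and perspective

For unconstrained costs with positive-definite Hessians, in dimension at least four, the designs that a territory splitting can turn into linearly stable Nash equilibria have been determined exactly. Two disciplines minimizing their own costs never settle on a Pareto-optimal compromise. Three or more can generically be made to settle on any one, by the choice of their territories alone.

Several questions remain. In dimension three, Theorem 2.4 applies, but the obstructions have not been listed. The threshold $6^4$ in Theorem 2.7 has not been optimized, and it is open whether any ratio greater than 1 suffices in large enough dimension. Finally, a practical use in PDE-constrained design would require building the splitting from meta-models, and estimating the effect of their errors on the equilibrium.
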